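# Simulation Depth of Weighted Automata: A General Lower Bound and a Sublogarithmic Upper Bound for Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted automata and hidden Markov models process a sequence by multiplying one matrix per token. Transformers with $O(\log T)$ layers are known to simulate them to arbitrary accuracy on sequences of length $T$, at a width independent of the vocabulary. This depth was conjectured to be optimal, yet even constant depth had been excluded only under complexity assumptions and at bounded precision. We show that the required depth is neither constant nor logarithmic. First, for almost every source with at least two states and a large finite vocabulary, a constant-depth transformer needs a number of non-embedding parameters that is superpolynomial in $T$. This bound is unconditional, and the weights and token embeddings may be arbitrary real numbers fitted to the source. Second, for a fixed number of states, $O(\log T/\log\log T)$ layers of constant width suffice. The main tool is a theorem that transfers arithmetic circuit lower bounds to models that only see discrete tokens.

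## 1 Introduction

A recurrent model follows the state of an automaton one token at a time, while a transformer reads all the tokens at once. How many layers does the transformer need to arrive at the same state? Can it manage with a fixed number, given unlimited precision and weights tailored to the automaton? We will prove that it cannot, even for two states. We will also prove that it can beat the usual doubling construction.

Liu et al. [1] showed in 2022 that $O(\log T)$ layers simulate any deterministic automaton on sequences of length $T$. Two years later, Rizvi et al. [2] extended this to weighted automata with $n$ states. Their softmax transformer has depth $O(\log T)$, embedding dimension $O(n^2)$ and feedforward width $O(n^4)$, and it reaches any accuracy without growing. They left lower bounds open and conjectured that their bounds are tight. In the same year, Hu et al. [3] asked how many layers a hidden Markov model (HMM) requires, and also obtained logarithmic upper bounds.

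Iterated matrix multiplication is hard for constant-depth arithmetic circuits [4], so a lower bound might seem close at hand. If the matrices were numerical inputs to one fixed network, we could differentiate the network and obtain such a circuit. But the inputs are tokens. There are finitely many contexts, and no input can be differentiated. Moreover, the weights are chosen after the automaton, so they may store products that were computed in advance.

We approach the problem through the work of Madden, Fox and Thrampoulidis [5] on next-token prediction capacity. To limit what a model can fit on finitely many contexts, they vary the targets and count dimensions, using o-minimality to make the count survive approximation. To show what it can fit, they encode contexts injectively with scalar attention, obtain a Vandermonde-type matrix of full rank, and solve a linear system. Their targets are arbitrary. Ours have so few degrees of freedom that a global count says nothing, so we count one token at a time. For the upper bound we encode monomials instead of contexts, and let positions play the role of neurons.

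### 1.1 Results

Let $\zeta$ be the vocabulary size and $k$ the number of parameters outside the token embedding matrix.

Theorem 5 is the transfer theorem. If a model fits an open set of sources and $\zeta$ is large compared with $k$, then circuits of the same size and depth approximate the mixed derivatives of the target with respect to the matrices. Theorem 8 derives a lower bound for general models.

Theorem 11 specializes this to transformers. To reach arbitrary accuracy on a generic weighted automaton or HMM with $n\ge2$ states, a transformer with a fixed number $L$ of layers needs
$$k>\min\left\{\frac{\zeta}{400n^4T^3},\ T^{(\log T)^{2^{-CL}}}\right\},$$
where $C$ is an absolute constant and $T$ is large. A similar bound holds even if only a small fraction of the contexts must be fitted.

Theorem 13 lowers the depth to $O(\log T/\log\log T)$ at the widths of [2], using learned positional embeddings. So the logarithmic depth of their softmax construction is not tight for any fixed automaton.

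**Table 1.** Depth needed for arbitrary accuracy, with $n\ge 2$ fixed and the vocabulary unrestricted.

| | Previous work | This paper |
|---|---|---|
| Upper bound, constant width | $O(\log T)$ [2] | $O(\log T/\log\log T)$, Theorem 13 |
| Lower bound, $k=\mathrm{poly}(T)$ | Not constant, at bounded precision, if $\mathsf{TC}^0\ne\mathsf{NC}^1$ [1] | $\Omega(\log\log\log T)$, with real weights and no assumption, Theorem 11 |

We do not determine the exact order of the depth. The lower bound also concerns arbitrary accuracy, as in [2], and needs a large vocabulary. Remarks 9 and 10 discuss these limits.

### 1.2 Related Work

#### 1.2.1 Conditional lower bounds

Constant-depth transformers of logarithmic precision lie in $\mathsf{TC}^0$ [6], so they cannot simulate all automata unless $\mathsf{TC}^0=\mathsf{NC}^1$ [1]. Circuit depth has since been used to study HMM approximation [7] and to classify linear recurrent networks [8]. The bound of [1] holds at constant accuracy and for small vocabularies, so it is complementary to ours.

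#### 1.2.2 Unconditional lower bounds

There are lower bounds for one layer at bounded precision [9] and at infinite precision [10]. Chen et al. [11] proved polynomial bounds for multi-layer decoders at bounded precision. None of these bounds is superpolynomial in the context length. Arithmetic circuits have been compared with transformers in [12] and used to bound the cost of evaluating them in [13].

#### 1.2.3 Miscellaneous results

Several of our ingredients are borrowed.

- The rank measure, the polynomial $\tau$ and the induction in Lemma 6 are due to Limaye, Srinivasan and Tavenas [4]. Andrews and Forbes [14] noted that this method tolerates limits.
- Lemma 7 uses the commutator technique of Barrington [15] and Ben-Or and Cleve [16]. See [17] for $2\times2$ matrices.
- The sampling step in Theorem 5 comes from randomized convex optimization [18, 19].
- The use of o-minimality in [5] goes back to Sontag [20].
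- Saving a factor $\log\log T$ through larger fan-in is classical for Boolean circuits [21]. Multiplication through the Taylor series of an activation appears in [22].

The transfer theorem and the constant-width construction are, to our knowledge, new.

### 1.3 Organization

Section 2 collects notation and prerequisites, and Section 3 defines the sources. Section 4 proves the general lower bound. Section 5 defines the transformer model and applies the bound to it. Section 6 proves the upper bound, and Section 7 concludes.

## 2 Preliminaries

Logarithms are in base two, and $[n]=\{1,\dots,n\}$. The *density* of a subset of a finite set is the fraction of elements it contains. Given vectors $x_a$ indexed by tokens and a word $w$, we write $x_w=(x_{w_1},x_{w_2},\dots)$.

Let $g$ be a function of $(y_1,\dots,y_T)\in(\mathbb R^q)^T$. For $S\subset[T]$, let $\partial_Sg$ be the array of mixed partial derivatives with exactly one derivative in each $y_t$, $t\in S$. In particular, $\partial_\emptyset g=g$. The *multilinear jet* of $g$ at a point is the list of all $\partial_Sg$ there.

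Fix an o-minimal expansion of the real field that defines $\exp$. "Definable" means definable in it with real parameters. The Pfaffian closure of the real field [23] is one such expansion, and it defines ReLU, tanh, SiLU and GELU. We use the following facts [24].

- First-order constructions, including infima, limits and derivatives, preserve definability.
- A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- A definable set with empty interior is nowhere dense and has measure zero.
- For each $r$, a definable function on an open set is $C^r$ outside a relatively closed definable set with empty interior.
- A definable family of nonempty sets has a definable choice function.

A property holds *generically* if its exceptions form a nowhere dense set of measure zero. We also use Helly's theorem: if finitely many convex subsets of $\mathbb R^D$ have empty intersection, then at most $D+1$ of them already do.

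A *slab* is a set $U\times(0,\epsilon_0)$, where $U$ is a nonempty open box. For a function on a slab, $g\to0$ means that $\lim_{\epsilon\to0}g(x,\epsilon)=0$ for every $x\in U$.

**Lemma 1.**

*(a) If finitely many definable sets cover a slab, one of them contains a smaller slab.*

*(b) A definable function on a slab is $C^1$ on a smaller slab.*

*(c) If $g$ is definable and $g\to0$, then $\nabla_xg\to0$ on a smaller slab.*

*Proof.* (a) For each $x$, one of the sets contains $\{x\}\times(0,\epsilon)$ for some $\epsilon\in(0,\epsilon_0]$. The same set must work for all $x$ in some box. There, the supremum of the admissible $\epsilon$ is a positive definable function. It is continuous on a smaller box, and hence bounded away from zero on a still smaller one.

(b) The exceptional set has empty interior, so it contains no slab. Apply (a).

(c) By (b), assume $g$ is $C^1$. Fix a coordinate $i$ and let $\ell(x)=\lim_{\epsilon\to0}\partial g/\partial x_i$. If $\{\ell>0\}$ had interior, then $\ell>c>0$ on some box. By (a), $\partial g/\partial x_i>c$ on a slab. Integrating along a fixed segment in direction $i$ contradicts $g\to0$. The same applies to $\{\ell<0\}$, so $\ell=0$ outside a nowhere dense set. ∎

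## 3 Finite-state Sources

Both kinds of source have a vector $x_a\in\mathbb R^q$ for each token $a\in[\zeta]$, along with shared parameters $\xi$. The target on a context $w\in[\zeta]^T$ is $f_\xi(x_w)$.

**Definition 2.** A **source** with $n$ states is one of the following.

1. A **weighted automaton** has a matrix $x_a\in\mathbb R^{n\times n}$ for each token, and $\xi=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^n$. Here $q=n^2$ and
$$f_\xi(y_1,\dots,y_T)=\alpha^\top y_1\cdots y_T\beta.$$
2. An **HMM** has an initial distribution $\pi$, a transition matrix $Q$, and emission vectors $x_a\in\mathbb R^n$ with $\sum_ax_a=\mathbf 1$. All entries are positive. Here $q=n$, $\xi=(\pi,Q,x_\zeta)$, and
$$f_\xi(y_1,\dots,y_T)=\frac{\pi^\top\operatorname{diag}(y_1)Q\cdots\operatorname{diag}(y_T)Q\,x_\zeta}{\pi^\top\operatorname{diag}(y_1)Q\cdots\operatorname{diag}(y_T)Q\,\mathbf 1}.$$

For an HMM, the target is the probability that the next token is $\zeta$. We ask for only this one probability, so the lower bound does not come from the rank of an output layer.

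Put $K=\zeta$ for automata and $K=\zeta-2$ for HMMs. Let $\Xi$ be the affine space of all $\xi$. For HMMs, this means that $\pi$ and the rows of $Q$ sum to one, with no sign conditions. In both cases the sources form an open subset of $\Xi\times(\mathbb R^q)^K$, since for an HMM the vector $x_{\zeta-1}$ is determined by the others.

## 4 General Lower Bound

**Definition 3.** A **tame circuit** of size $s$ and depth $\Delta$ has at most $s$ nodes in at most $\Delta$ layers. Each node applies its own definable function $\sigma:\mathbb R\to\mathbb R$ to an affine function of the inputs and of the nodes in earlier layers. One node is the output. The circuit is **regular** at a point if every $\sigma$ is $C^T$ near the argument it receives there.

**Definition 4.** A **tame model** of type $(k,d,s,\Delta)$ assigns to each context $w$ a tame circuit $F_w$ of size $s$ and depth $\Delta$. Given shared parameters $\theta\in\mathbb R^k$ and token embeddings $e_a\in\mathbb R^d$, it predicts $F_w(\theta,e_w)$. It **$\gamma$-fits** a source if some set $G$ of contexts, of density at least $\gamma$, satisfies
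$$\inf_{\theta,e}\max_{w\in G}|F_w(\theta,e_w)-f_\xi(x_w)|=0.\tag{1}$$

Simulation to arbitrary accuracy implies $1$-fitting. The proof of the lower bound has three parts:

1. A model that fits an open set of sources yields circuits that approximate a multilinear jet of $f_\xi$.
2. A certain matrix built from the jet has low rank for every small shallow circuit.
3. The same matrix has full rank for a generic source.

### 4.1 From Tokens to Derivatives

We would like to vary the source at one token and see only that token's embedding respond. In general, all the parameters respond. But they have fewer coordinates than the source does, as long as we look at only a few contexts. We can therefore cancel the unwanted response by also varying tokens that do not occur in those contexts. Convexity then extends the conclusion from a few contexts to most of them.

**Theorem 5.** *Let $\gamma\in(0,1]$ and $K\ge40T^3q^2(k+d^2)/\gamma^2$. Let $U\subset(\mathbb R^q)^K$ be a nonempty open box. Let $f$ be definable and smooth on an open set containing $x_w$ for all $x\in U$ and $w\in[K]^T$. Let $(F_w)$ be a tame model of type $(k,d,s,\Delta)$. Suppose that, for every $x\in U$, equation (1) holds with target $f$ for some $G\subset[K]^T$ of density at least $\gamma$.*

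*Then there are $x\in U$ and a word $w\in[K]^T$ with distinct letters such that the multilinear jet of $f$ at $x_w$ is a limit of multilinear jets at $0$ of tame circuits of size $s$ and depth $\Delta$ that are regular at $0$.*

*Proof.* **Choosing the parameters.** There are finitely many sets $G$, so a single set $G_0$ works on a smaller box. Definable choice gives maps $\theta(x,\epsilon)$ and $e_a(x,\epsilon)$ on a slab, with error at most $\epsilon$ on $G_0$. By Lemma 1(b), we may assume they are $C^1$.

Each node function is $C^T$ outside finitely many points. By Lemma 1(a), we may assume that the argument of each node of each $F_w$ either avoids these points on the whole slab or always equals one of them. In the second case, replace the node by its constant value. The predictions on the slab are unchanged, and every $F_w$ is now regular at every point $(\theta,e_w)(x,\epsilon)$.

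**The induction.** For $t=0,\dots,T$, we construct a slab, distinct tokens $a_1,\dots,a_t$, definable maps $J_1,\dots,J_t$ from the slab to $\mathbb R^{d\times q}$, and a set $G_t\subset[K]^{T-t}$ of density at least $\gamma(1-\frac t{2T})$. They will satisfy
$$E_{w,S}:=\partial_S\big|_{y=0}F_w(\theta,\,e_{a_1}+J_1y_1,\dots,e_{a_t}+J_ty_t,\,e_u)-\partial_Sf(x_w)\to0\tag{2}$$
for all $S\subset[t]$ and all $w=(a_1,\dots,a_t,u)$ with $u\in G_t$.

The case $t=0$ is done. Suppose (2) holds for some $t<T$. Its first term is a $C^1$ function $\Phi_{w,S}$ of $\theta$, of $J_1,\dots,J_t$, and of the embeddings in the $T$ slots. Let $\delta(x,\epsilon)$ be the sum of the absolute values of all first $x$-derivatives of all entries of all the $E_{w,S}$. By Lemma 1, after shrinking the slab, the $J_i$ are $C^1$ and $\delta\to0$.

Fix $(x,\epsilon)$. For a token $a$ and a suffix $u\in[K]^{T-t-1}$, put $w=(a_1,\dots,a_t,a,u)$. If $(a,u)\in G_t$, let $C_{a,u}$ be the set of $J\in\mathbb R^{d\times q}$ such that
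$$\big\|(D_{t+1}\Phi_{w,S})J-\partial_{S\cup\{t+1\}}f(x_w)\big\|_\infty\le\delta\quad\text{for all }S\subset[t].\tag{3}$$
Here $D_{t+1}$ is the derivative with respect to the embedding in slot $t+1$, and the norm is entrywise. If $(a,u)\notin G_t$, let $C_{a,u}=\mathbb R^{d\times q}$. All these sets are closed and convex. The array in (3) is exactly $E_{w,S\cup\{t+1\}}$ for the choice $J_{t+1}=J$.

**Counting dimensions.** Put $r=\lceil4Tdq/\gamma\rceil$ and $\rho=k+rT(d+q)$. Let $u^1,\dots,u^r$ be any suffixes. We claim that all but at most $\rho$ tokens $a$ satisfy
$$a\notin\{a_1,\dots,a_t\}\quad\text{and}\quad\bigcap_{j=1}^rC_{a,u^j}\ne\emptyset.\tag{4}$$

Consider the list consisting of $\theta$, of $J_1,\dots,J_t$, and of the pairs $(x_b,e_b)$ for every token $b$ that is among $a_1,\dots,a_t$ or occurs in some $u^j$. Let $\Gamma$ be its Jacobian with respect to $x$. Since $r>dq$, it has at most $\rho$ rows. Among the columns of $\Gamma$, choose a basis of the column space with maximal volume. By Cramer's rule, every other column is a combination of the basis columns with coefficients in $[-1,1]$.

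At most $\rho$ tokens own a basis column. Let $a$ be any other token. For each $i\in[q]$, we obtain $v^i\in\ker\Gamma$ such that $\|v^i\|_\infty\le1$ and the $x_a$-component of $v^i$ is the $i$th unit vector. Kernel vectors vanish on the listed tokens $b$, so $a$ is not one of them.

Let the $i$th column of $J$ be the derivative of $e_a$ along $v^i$. For $w=(a_1,\dots,a_t,a,u^j)$, only the arguments in slot $t+1$ have a nonzero derivative along $v^i$. So the entries of the array in (3) are derivatives of entries of $E_{w,S}$ along the $v^i$. They are at most $\delta$ in absolute value, which proves (4).

**Passing to most suffixes.** Suppose the intersection in (4) is nonempty, and let $J^*$ be its point of least Euclidean norm. We show that at most $dq$ of the $r$ sets have the property that deleting that set changes the least-norm point.

This is clear if $J^*=0$. Otherwise, apply Helly's theorem to the $r$ sets together with the open ball of radius $\|J^*\|$ about the origin. Some subfamily of at most $dq+1$ members has empty intersection, and it must include the ball. Its other members already determine $J^*$.

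Now draw $a,u^1,\dots,u^r$ independently and uniformly. Let $J$ be the least-norm point of $\bigcap_{j<r}C_{a,u^j}$, or zero if this set is empty. Event (4) is symmetric in the suffixes. Hence the probability that (4) holds and $J\notin C_{a,u^r}$ is at most $dq/r$. Consequently,
$$\Pr\big[a\notin\{a_1,\dots,a_t\},\ (a,u^r)\in G_t,\ J\in C_{a,u^r}\big]\ge\gamma\Big(1-\frac t{2T}\Big)-\frac\rho K-\frac{dq}r.$$
Since $\rho\le10T^2q^2(k+d^2)/\gamma$, each of the last two terms is at most $\gamma/(4T)$.

The matrix $J$ does not depend on $u^r$. Fixing the other random choices therefore gives a new token $a$, a matrix $J$, and a set $G'$ of density at least $\gamma(1-\frac{t+1}{2T})$, such that $(a,u)\in G_t$ and $J\in C_{a,u}$ for all $u\in G'$.

This holds at every $(x,\epsilon)$, and there are finitely many pairs $(a,G')$. By Lemma 1(a), one pair $(a_{t+1},G_{t+1})$ works on a smaller slab. Choose $J_{t+1}$ definably there. Then (2) follows from (3) for the sets that contain $t+1$, and from the induction hypothesis for the others.

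**Conclusion.** The set $G_T$ has positive density, so it contains the empty word. Take $w=(a_1,\dots,a_T)$ and any $x$ in the final box. For each $\epsilon$, the function of $y$ in (2) comes from $F_w$ by an affine substitution, which preserves size and depth. It is regular at $0$. Letting $\epsilon\to0$ proves the theorem. ∎

### 4.2 Rank Results

We recall the setting of [4]. Let $m$ be a power of two and let $b\ge4m^2$ be an integer. Choose $\omega_1,\dots,\omega_m\in\{\lfloor b/\sqrt2\rfloor,-b\}$ greedily so that all partial sums lie in $[-b,b]$. Write $\omega(S)=\sum_{i\in S}\omega_i$.

Suppose a nonempty set $S$ has $i$ positive and $j$ negative weights. Since $|i^2-2j^2|\ge1$, we have $|i/\sqrt2-j|\ge1/(2|S|)$. Thus
$$|\omega(S)|\ge\frac b{2|S|}-|S|\ge\frac b{4|S|}.\tag{5}$$

Let $z_i$ be a group of variables indexed by the bit strings of length $|\omega_i|$. Let $\mathcal A$ be the polynomial ring in all these variables, modulo all products of two variables from the same group. Then $\mathcal A=\bigoplus_{S\subset[m]}\mathcal A_S$, where $\mathcal A_S$ is spanned by the monomials with one variable from each group in $S$. For a function $g(z)$ that is $C^m$ near zero, let $g_S\in\mathcal A_S$ be the corresponding part of its Taylor polynomial.

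Arrange the coefficients of $g\in\mathcal A_S$ in a matrix, with rows indexed by the positive groups and columns by the negative groups. Let $\operatorname{rr}(g)$ be its rank divided by the square root of its number of entries. This *relative rank* is subadditive, is multiplicative over disjoint sets of groups, and satisfies
$$\operatorname{rr}(g)\le2^{-|\omega(S)|/2}\le1.$$
A full-rank element of $\mathcal A_{[m]}$ has relative rank at least $2^{-b/2}$.

**Lemma 6.** *Let $g(z)$ be computed by a tame circuit of size $s$ and depth $\Delta$ that is regular at $0$. Suppose $m\le T$ and $\lambda:=m^{2^{-\Delta}}/2\ge1$. Then*
$$\operatorname{rr}(g_{[m]})\le(sm^m)^\Delta\,2^{-b\lambda/8}.$$

*Proof.* Put $m_i=(2\lambda)^{2^i}/\lambda$. Then $m_0=2$, $m_i=\lambda m_{i-1}^2$ and $m_\Delta\le m$. We show by induction that every node $g=\sigma(\ell)$ in layer $i$ satisfies
$$\operatorname{rr}(g_S)\le(sm^m)^i2^{-b\lambda/8}\quad\text{whenever }|S|\ge m_i.$$
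By the chain rule,
$$g_S=\sum_{\mathcal P}\sigma^{(|\mathcal P|)}(\ell(0))\prod_{I\in\mathcal P}\ell_I,$$
where the sum is over the at most $m^m$ partitions of $S$.

Suppose $\mathcal P$ has a block $I$ with $|I|\ge m_{i-1}$. The inputs do not contribute to $\ell_I$, because $|I|\ge2$. So $\ell_I$ is a combination of the $I$-parts of at most $s$ earlier nodes, and it vanishes if $i=1$. The term therefore has relative rank at most $s(sm^m)^{i-1}2^{-b\lambda/8}$.

Otherwise, $\mathcal P$ has at least $\lambda m_{i-1}$ blocks. By (5), each contributes a factor of at most $2^{-b/(8m_{i-1})}$. The term then has relative rank at most $2^{-b\lambda/8}$. Summing over partitions completes the induction. ∎

Each monomial of $\mathcal A_{[m]}$ determines two strings: the concatenation of its indices in the positive groups, and that in the negative groups. Let $\tau$ be the sum of the monomials for which one string is a prefix of the other. Its matrix has full rank, since distinct short strings have disjoint nonempty sets of extensions.

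The prefix condition can be checked group by group while remembering only the unmatched suffix, which has a known length of at most $b$. So $\tau$ is a product of $m$ matrices with at most $2^b$ rows and columns. The $i$th has entries in $\mathcal A_{\{i\}}$, the first is a row, and the last is a column.

As in [5], we prove generic full rank by exhibiting a single witness.

**Lemma 7.** *Let $n\ge2$ and $T\ge3\cdot2^{(b+2)\log m}$. For either kind of source, there is a linear substitution $y=Bz$, in which each $y_t$ depends on only one group, with the following property. For all $(\xi,y^0)\in\Xi\times(\mathbb R^q)^T$ outside the zero set of a nonzero polynomial, the $[m]$-part of $z\mapsto f_\xi(y^0+Bz)$ has full rank.*

*Proof.* The minors are rational functions of $(\xi,y^0)$, so it suffices to find $B$ and one point of full rank. We give the witness for $n=2$. For larger $n$, extend $Q$ below by an identity block and extend $H$ by zeros.

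Let $\mathfrak{sl}_2$ be the space of real traceless $2\times2$ matrices. Each of its elements is a commutator of two of its elements. Call $I+cY$ *elementary* if $Y\in\mathfrak{sl}_2$ and $c\in\mathcal A_{\{i\}}$ for some $i$. For disjoint nonempty sets $S,S'$, and for $g,g'\in\mathcal A_S$ and $h\in\mathcal A_{S'}$, we have
$$(I+gX)(I+g'X)=I+(g+g')X,$$
$$(I+gX)(I+hY)(I-gX)(I-hY)=I+gh(XY-YX).$$
Halve the matrix product for $\tau$ recursively. Each entry is a sum of at most $2^b$ products of entries of the two halves. It follows that, for every $X\in\mathfrak{sl}_2$, the matrix $I+\tau X$ is a product of at most $(4\cdot2^b)^{\log m}$ elementary matrices.

Now set
$$Q=\begin{pmatrix}1/2&1/2\\1/4&3/4\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$
The eigenvectors of $Q$ are $(1,1)$ and $(2,-1)$, with eigenvalues $1$ and $1/4$. In this basis, $H$ becomes $\frac13\left(\begin{smallmatrix}-1&4\\2&1\end{smallmatrix}\right)$. Conjugation by $Q$ multiplies its diagonal, upper and lower parts by $1$, $4$ and $1/4$. By the Vandermonde determinant, any three consecutive matrices $H_t=Q^{t-1}HQ^{1-t}$ span $\mathfrak{sl}_2$.

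Since $c^2=0$, each elementary matrix $I+cY$ is a product of three consecutive factors $I+c_tH_t$, with every $c_t$ a multiple of $c$. Setting the unused $c_t$ to zero, we obtain linear forms $c_1,\dots,c_T$, each in one group, such that over $\mathcal A$
$$\prod_{t=1}^T\big[(I+c_tH)Q\big]=\Big[\prod_{t=1}^T(I+c_tH_t)\Big]Q^T=(I+\tau X)Q^T.$$

For an automaton, take $y_t^0=Q$, $(Bz)_t=c_tHQ$ and $\alpha=\beta=(1,0)$. For an HMM, take $y_t^0=\mathbf 1$, $(Bz)_t=c_t(1,-1)$ and $\pi=x_\zeta=(1,0)$. The HMM denominator equals $1$ in $\mathcal A$, because $X\mathbf 1=0$. In both cases the $[m]$-part is $4^{-T}\tau$, because $XQ=X/4$. ∎

### 4.3 The Lower Bound

**Theorem 8.** *There is an absolute constant $T_0$ such that the following holds. Let $T\ge T_0$, $n\ge2$, $\gamma\in(0,1]$ and $1\le\Delta\le\frac12\log\log\log T$. Consider a tame model of type $(k,d,s,\Delta)$ with*
$$\zeta\ge\frac{200n^4T^3(k+d^2)}{\gamma^2}\qquad\text{and}\qquad s<T^{(\log T)^{2^{-\Delta-2}}}.$$
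*Then the model does not $\gamma$-fit a generic weighted automaton with $n$ states, nor a generic HMM with $n$ states.*

*Proof.* Let $m$ be the largest power of two not exceeding $(\log T)^{1/3}$, and let $b=\lceil\log T/\log\log T\rceil$. For large $T$, we have $b\ge4m^2$ and
$$3\cdot2^{(b+2)\log m}\le3T^{1/3}\log T\le T.$$
Put $Y=(\log T)^{2^{-\Delta-3}}$. The bound on $\Delta$ gives $Y\ge2^{\sqrt{\log\log T}/8}$. The number $\lambda$ of Lemma 6 is at least $Y^{8/3}/4$.

The set of sources that the model $\gamma$-fits is definable, so it suffices to show that it has empty interior. Suppose otherwise. For each word $w\in[K]^T$ with distinct letters, the polynomial of Lemma 7, evaluated at $(\xi,x_w)$, is a nonzero polynomial in $(\xi,x)$. So we can fix $\xi$ and a box $U$ of fitted sources on which none of these polynomials vanishes.

The contexts outside $[K]^T$ have density at most $2T/\zeta\le\gamma/2$. Theorem 5 therefore applies with $\gamma/2$ in place of $\gamma$. It gives a point $x_w$ and circuits $g^\epsilon$ whose multilinear jets converge to that of $f_\xi$ at $x_w$.

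Each $(Bz)_t$ depends on one group. Hence the $[m]$-part of $g^\epsilon(Bz)$ is a fixed linear function of the multilinear jet of $g^\epsilon$. It converges to the $[m]$-part of $f_\xi(x_w+Bz)$, which has full rank, so it has full rank for small $\epsilon$. Lemma 6 now gives
$$2^{-b/2}\le(sm^m)^\Delta2^{-b\lambda/8}.$$
Since $m\log m\le b/4$, for large $T$ this implies
$$\frac{\log s}{\log T}\ge\frac{\lambda-4-2\Delta}{8\Delta\log\log T}\ge Y^2.$$
This contradicts the assumption on $s$. ∎

**Remark 9.** For a generic source, the theorem gives an $\epsilon>0$ such that every choice of parameters errs by more than $\epsilon$ on more than a $1-\gamma$ fraction of the contexts. For an HMM, Pinsker's inequality then keeps the cross-entropy for the event "the next token is $\zeta$" bounded away from its entropy lower bound.

The theorem gives no estimate of $\epsilon$, and there is a barrier to a good one. Threshold circuits are tame, and embeddings can supply binary digits. A superpolynomial bound at accuracy $2^{-\mathrm{poly}(T)}$ would thus place iterated multiplication of fixed-size integer matrices outside $\mathsf{TC}^0$, which is an open problem.

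**Remark 10.** The theorem is silent when $k\ge\zeta$, since the shared parameters then have room to store the source. It constrains the width and the shared parameters, which are the quantities that [2] keeps independent of the vocabulary. It does not give a bound that is superpolynomial in $\zeta$.

## 5 Transformer Model

A transformer starts at position $t$ with the vector $e_{w_t}+u_t\in\mathbb R^d$. The token embeddings $e_a$ and the positional embeddings $u_t$ are free parameters. Each of its $L$ layers has two sub-layers.

- The attention sub-layer adds the output of multi-head softmax attention, with or without a causal mask.
- The feedforward sub-layer applies $v\mapsto v+V\psi(Wv+c)+c'$ at every position. Its width is at least $d$.

The prediction is an affine function of the final vector at the last position, or a quotient of two such functions. Let $k$ count all parameters other than the $e_a$. In particular, $k\ge d^2$. For the lower bound, we also allow layer normalization, hard attention, gated or bilinear feedforward sub-layers, and a definable function applied to the prediction.

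**Theorem 11.** *There are absolute constants $C$ and $T_1$ such that the following holds. Let $\psi$ be definable, $T\ge T_1$, $n\ge2$, $\gamma\in(0,1]$ and $1\le L\le(\log\log\log T)/(2C)$. If*
$$k\le\min\left\{\frac{\gamma^2\zeta}{400n^4T^3},\ T^{(\log T)^{2^{-CL}}}\right\},$$
*then the transformer does not $\gamma$-fit a generic weighted automaton or a generic HMM with $n$ states.*

*Proof.* Regard the parameters as circuit inputs. A product is a difference of two squares, and a quotient uses one reciprocal, with $1/0:=0$. Softmax uses exponentials, sums and quotients. Normalization also uses a square root, and hard attention uses step functions to compare pairs of scores.

Each weight is used at most $T$ times. Each head needs $O(T^2)$ products per coordinate and at most $T^3$ comparisons. So the transformer is a tame model with $\Delta=C_0L$ and $s\le C_0T^3k$, for an absolute integer $C_0$.

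Take $C=C_0+3$. With $Y$ as in the proof of Theorem 8, we get $s\le T^{Y+4}<T^{Y^2}$ for large $T$. Since $k+d^2\le2k$, Theorem 8 applies. ∎

Fix $n$ and an integer $c$. With vocabulary size $\zeta=T^{c+4}$, the theorem shows that $k\le T^c$ forces $L=\Omega(\log\log\log T)$. Alternatively, fix $n$ and $L$, and take the least $T$ for which the second term of the minimum is at least $\zeta$. Then $T=\zeta^{o(1)}$, and fitting requires $k\ge\zeta^{1-o(1)}$. By comparison, the forward recursion computes the same predictions exactly with $O(n^2)$ shared parameters.

## 6 Sublogarithmic Simulation

Assume now that $\psi$ is continuous, and that on some interval it is real analytic and not a polynomial. Each derivative has countably many zeros in that interval, so we can fix a point $\eta$ where $\psi$ and all its derivatives are nonzero.

Doubling multiplies two matrices per round. We will multiply about $\sqrt{\log T}$ matrices per round. This takes many neurons, so we spread them over otherwise idle positions.

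### 6.1 Interpolation from Scalar Attention

**Lemma 12.** *Let $\nu\ge1$, let $\kappa_1,\dots,\kappa_j$ be distinct powers of $\nu+1$, and let $N\ge(j+1)^\nu$. Define*
$$a_p(y)=\frac{\sum_{i=1}^j\exp(p\kappa_i)\,y_i}{\sum_{i=1}^j\exp(p\kappa_i)},\qquad p=0,\dots,N-1.$$
*Every matrix-valued polynomial $P(y_1,\dots,y_j)$ of degree at most $\nu$ is a locally uniform limit of functions*
$$\frac1N\sum_{p=0}^{N-1}\psi\big(\eta+\mu_pa_p(y)\big)\,\Lambda_p$$
*with scalars $\mu_p$ and matrices $\Lambda_p$.*

*Proof.* For small $h>0$, put $\mu_p=h\sum_i\exp(p\kappa_i)$. In multi-index notation, Taylor's theorem gives
$$\psi(\eta+\mu_pa_p(y))=\sum_{|\alpha|\le\nu}\frac{\psi^{(|\alpha|)}(\eta)\,h^{|\alpha|}}{\alpha!}\exp(p\langle\kappa,\alpha\rangle)\,y^\alpha+O(h^{\nu+1}),$$
uniformly on bounded sets. By uniqueness of expansions in base $\nu+1$, the code $\alpha\mapsto\langle\kappa,\alpha\rangle$ is injective on these multi-indices, of which there are at most $N$. So $[\exp(p\langle\kappa,\alpha\rangle)]_{p,\alpha}$ is a Vandermonde matrix of full column rank.

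We can therefore solve linearly for $\Lambda_p=O(h^{-\nu})$ so that the Taylor polynomials combine to $P$. The remaining error is $O(h)$. ∎

### 6.2 The Upper Bound

**Theorem 13.** *Let $T$ be sufficiently large and $n\le\log T$. There is a transformer architecture with $O(\log T/\log\log T)$ layers, one head per layer, embedding dimension $O(n^2)$ and feedforward width $O(n^4)$ that has the following property. For every finite vocabulary, all matrices $A_a\in\mathbb R^{n\times n}$ and every $\epsilon>0$, there are parameters such that, for all $w$ and $t$, the final vector at position $t$ contains $A_{w_1}\cdots A_{w_t}$ to accuracy $\epsilon$. This holds with or without a causal mask.*

*In particular, the architecture $1$-fits every source with $n$ states.*

*Proof.* **Instructions.** Divide the coordinates into a bounded number of registers, each a scalar or an $n\times n$ matrix. The token embedding supplies $A_{w_t}$. The positional embedding supplies constants, flags, and the addresses and labels below. We use three instructions.

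1. *Apply a quadratic map to the registers.* Scaled first and second differences of $\psi$ at $\eta$ converge to $v$ and $v^2$. So feedforward width $O(d^2)$ suffices.
2. *Add $\psi(\eta+v)$ to a register,* where $v$ is another register.
3. *Attend by label.* Position $t$ has an integer address $i_t$ and a query $p_t$. Position $t'$ has an integer label $l_{t'}$ and a key $\kappa_{t'}$. Use the scores $\beta(2i_tl_{t'}-l_{t'}^2)+p_t\kappa_{t'}$, which are bilinear in stored positional data. As $\beta\to\infty$, the head averages a register over the visible positions with label $i_t$, with weights proportional to $\exp(p_t\kappa_{t'})$. If there is no such position, it returns a finite value that we ignore.

Copying from a specified earlier position is the case $l_{t'}=t'$ of the third instruction.

On any finite set of inputs, each instruction is a limit of layers. Layers are continuous and there are finitely many contexts. By choosing the layers from last to first, we can thus approximate any program of instructions arbitrarily well. It remains to give a short program.

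Set
$$B=\lceil2^{\log T/\log\log T}\rceil,\quad \nu=\lceil\sqrt{\log T}\rceil,\quad R=\lceil\log T/\log\nu\rceil,\quad N=(\nu n^2+1)^\nu.$$
Since $\log N=O(\sqrt{\log T}\log\log T)$, we have $(R+1)(N+n^2)\le B$ for large $T$. Cut the sequence into blocks of length $B$, the last of which may be incomplete.

**Products within blocks.** Start with $M=A_{w_t}$ and a flag $\chi$ that equals one exactly at the first position of each block. For $r=0,\dots,\lceil\log B\rceil-1$, copy $(M',\chi')$ from position $t-2^r$ and update
$$M\leftarrow\chi M+(1-\chi)M'M,\qquad\chi\leftarrow\chi+(1-\chi)\chi'.$$
Afterwards, each position holds the product from the start of its block up to itself. Keep this register. Let $P_1=I$, and let $P_j$ be the product over block $j-1$ for $j\ge2$. One more copy makes $P_j$ available throughout block $j$.

**Products across blocks.** Say that blocks $i$ and $j$ are in the same level-$r$ group if $\lceil i/\nu^r\rceil=\lceil j/\nu^r\rceil$. Let $M_{j,r}$ be the ordered product of the $P_i$ over all $i\le j$ in the level-$r$ group of $j$. Then $M_{j,0}=P_j$, $M_{j,R}=P_1\cdots P_j$, and
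$$M_{j,r}=\big(M_{j_1,r-1}\cdots M_{j_g,r-1}\big)\,M_{j,r-1}.\tag{6}$$
Here $j_1<\dots<j_g$ are the multiples of $\nu^{r-1}$ in that group that are less than $j$, so $g<\nu$.

In each complete block $j$, reserve positions from left to right as follows. First comes a *cell* $(j,0)$ of $n^2$ positions. Then, for each $r=1,\dots,R$, come a *team* $(j,r)$ of $N$ positions and a cell $(j,r)$. Every position of cell $(j,r)$ is meant to hold $M_{j,r}$. Each exposes a different entry of it as a scalar, using a positional selector. The level-zero cells are already correct and keep their values.

For each $i$ divisible by $\nu^{r-1}$, give the positions of cell $(i,r-1)$ a label encoding $(r,\lceil i/\nu^r\rceil)$. Give all other positions an unused label. At most $\nu n^2$ positions share a used label, and we give them distinct powers of $\nu+1$ as keys.

Team $(j,r)$ has address $(r,\lceil j/\nu^r\rceil)$ and queries $0,\dots,N-1$. With or without the mask, all its members see the same positions with that label. These include the cells that appear in the parentheses in (6). The product in parentheses is a polynomial of degree less than $\nu$ in the exposed scalars, so Lemma 12 applies. Store its $\mu_p$ and $\Lambda_p$ in the positional embedding of team member $p$. If the product is empty, take $\mu_p=0$ and $\Lambda_p=I/\psi(\eta)$.

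Now repeat the following round $R$ times, in all teams and cells at once.

1. Each team member attends to obtain $a_p$, and computes $\psi(\eta+\mu_pa_p)\Lambda_p$.
2. For $r\ge1$, each position of cell $(j,r)$ averages these matrices over team $(j,r)$, using a second labelling.
3. That position copies the matrix in cell $(j,r-1)$, multiplies as in (6), and stores the result.

Cells of level $r$ depend only on cells of level $r-1$. By induction, after $r$ rounds all cells of level at most $r$ are correct, up to an error that vanishes in the limit of Lemma 12.

**Assembly.** A position in block $j\ge2$ copies $M_{j-1,R}$ from the previous block. It multiplies this on the right by $P_j$ and then by its own within-block product. The result is $A_{w_1}\cdots A_{w_t}$. Positions in the first block are already done.

The program has $O(\log B+R)=O(\log T/\log\log T)$ instructions. For the last claim, take $A_a=x_a$ for an automaton and $A_a=\operatorname{diag}(x_a)Q$ for an HMM. ∎

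The architecture of [2] omits residual connections. They can be replaced by a second head that copies each position's own vector, together with the linear part of the first instruction.

## 7 Conclusion

We proved that transformers with polynomially many non-embedding parameters cannot simulate weighted automata or HMMs to arbitrary accuracy in constant depth, with no complexity assumption and no limit on precision. We also proved that, for a fixed number of states, sublogarithmic depth suffices at constant width.

A gap remains between $\log\log\log T$ and $\log T/\log\log T$. Theorem 5 preserves both size and depth, so any stronger circuit lower bound for approximating generic multilinear jets would narrow it directly. It also remains open whether a superpolynomial bound holds when the vocabulary is smaller than the number of shared parameters.
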